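# Coactive Learning with Infeasible Improvements: The Cost of Explaining Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who edits a recommendation seldom knows every constraint of the catalogue, so her improvement may be infeasible. Teso, Dragone and Passerini left open how coactive methods should handle this. We let the learner explain constraints, which the user then respects, and determine how many it must explain in the worst case. Consider a noiseless $\alpha$-informative user and mixed-integer linear catalogues with $n$ integer and $d$ real variables, $m\ge 8$ of the latter being features. For small $\varepsilon$ and long enough horizons, average regret $\varepsilon$ takes
$$\Theta\Big(2^n d\cdot m\ln\Big(1+\frac{1}{m\alpha^2\varepsilon^2}\Big)\Big)$$
of the catalogue's own constraints. If arbitrary valid inequalities may be stated, the factor $2^nd$ disappears and the bound is again tight. The lower bounds hold for randomized learners, even when every improvement lies within $O(\alpha\varepsilon)$ of the catalogue.

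## Introduction

In constructive preference elicitation, a system assembles a configuration, such as a trip or a floor plan, by solving a constrained optimization problem. Coactive Learning (Shivaswamy and Joachims 2012) infers the objective from the user's edits. Coactive Critiquing (Teso, Dragone, and Passerini 2017) also lets the user name features that the system lacks.

The user, in turn, may lack constraints that the system has. A traveller may move a museum visit to a day on which the museum is closed. Her edit is a real improvement, but it may say nothing about which of the possible trips she prefers. Teso et al. end their paper with this problem, noting that an edit projected back onto the catalogue need not remain informative.

Some further assumption or interaction is unavoidable, as a two-dimensional example below shows. We study the mirror image of a critique: the system *explains* a constraint, and the user respects it from then on. Each explanation costs her effort, so we ask how many are needed.

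Two quantities govern the answer. With $n$ integer and $d$ real variables, the optimality of one recommendation can be certified by fewer than $h=2^n(d+1)$ constraints. With $m$ features and a noiseless user, we show that $O(\Lambda)$ certified recommendations suffice for regret $\varepsilon$, where $\Lambda=m\ln(1+1/(m\alpha^2\varepsilon^2))$. Since the user never forgets, one might hope to reuse constraints and pay about $h+\Lambda$.

Our main result is that, for $8\le m\le d$ and small $\varepsilon$, the worst-case cost is the *product* $h\Lambda$. For linear programs with $m=d$ and high accuracy, it is quadratic in the dimension. The hard catalogues have exponentially many constraints. We also give a linear program of polynomial size on which vanishing regret needs quadratically many explanations.

We first review related work. The Method section gives the protocol, an algorithm and the matching bounds, and the following section describes the hard instances. The longer proofs are in the appendices.

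## Related Work

Shivaswamy and Joachims (2012; 2015) bound the average regret of the coactive perceptron by $O(1/(\alpha\sqrt T))$. They also prove an $\Omega(1/\sqrt T)$ lower bound, using a new context at each iteration. Teso et al. (2017) extend the upper bound to growing feature spaces. When the user always returns an optimal configuration, the problem is known as online inverse optimization (Bärmann, Pokutta, and Schneider 2017; Gollapudi et al. 2021). Its optimal total regret is now known to be $\Theta(\sqrt m)$ (Sakaue 2026; Gupta et al. 2026). These guarantees assume that the user's reply is feasible. To our knowledge, the number of constraints that must be disclosed to her has not been bounded before.

Constraint generation (Kelley 1960; Clarkson 1995) also adds constraints to a relaxation, but the objective is known. Our learner knows all the constraints and does not know the objective.

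The closest lower bounds concern first-order oracles for mixed-integer convex optimization. Basu et al. (2023) prove that $\Omega(2^nd\log(1/\varepsilon))$ queries are needed, by transferring a continuous lower bound to the integer points of a cube. We borrow the use of the cube for the factor $2^n$, which also underlies the lower bound on the Helly number $h$ (Averkov and Weismantel 2012). Their bound counts queries to an unknown instance. Ours counts constraints chosen from a known instance, and has an additional factor of the dimension.

Our algorithm combines known ideas. These are centroid cuts (Levin 1965; Gilad-Bachrach, Navot, and Tishby 2004), gradient steps viewed as exponential weights on a Gaussian (van der Hoeven, van Erven, and Kotłowski 2018), and accuracy certificates (Nemirovski, Onn, and Rothblum 2010). The lower bound is our main contribution.

## Method

We write $\langle\cdot,\cdot\rangle$ for the dot product and $\|\cdot\|$ for the Euclidean norm. Constants hidden in asymptotic notation are absolute unless stated otherwise.

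**Coactive Learning.** Configurations are points of $\mathbb Z^n\times\mathbb R^d$. The *catalogue* $\mathcal X$ consists of those satisfying a finite list $\mathcal C$ of linear inequalities. It is nonempty and bounded. The feature vector $\phi(x)$ consists of the first $m\le d$ real variables, and $\|\phi(x)\|\le1$ on $\mathcal X$. The user has utility $u^*(x)=\langle w^*,\phi(x)\rangle$ with $\|w^*\|\le1$, maximized over $\mathcal X$ at $x^*$. The learner knows $\mathcal C$, $\phi$ and the parameter $\alpha\in(0,1]$, but not $w^*$.

At iteration $t$ the learner recommends $x^t\in\mathcal X$. An *$\alpha$-informative* user replies with $\bar x^t$ such that
$$u^*(\bar x^t)-u^*(x^t)\ge\alpha\big(u^*(x^*)-u^*(x^t)\big)-\xi^t. \tag{1}$$
She is *noiseless* if (1) always holds with $\xi^t=0$. The average regret is
$$REG_T=\frac1T\sum_{t=1}^T\big(u^*(x^*)-u^*(x^t)\big).$$
Let $\Delta^t=\phi(\bar x^t)-\phi(x^t)$. The perceptron starts from $w^1=0$, recommends a maximizer of $\langle w^t,\phi(x)\rangle$ over $\mathcal X$, and sets $w^{t+1}=w^t+\Delta^t$.

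**Theorem 1** (Shivaswamy and Joachims 2015). *If every $\bar x^t$ lies in $\mathcal X$, the perceptron satisfies*
$$REG_T\le\frac{2}{\alpha\sqrt T}+\frac1{\alpha T}\sum_{t=1}^T\xi^t .$$

**Infeasible improvements.** Feasibility cannot simply be dropped. Let $\mathcal X=[-\frac12,\frac12]\times\{0\}$ and $w^*=(\pm\frac13,\frac23)$, and let the user always add $\frac12$ to the second coordinate. She is noiseless with $\alpha=1$, yet she never reveals the sign. For one of the two signs, the learner's expected average regret is at least $\frac16$.

We therefore use the following protocol. The user starts out knowing a subset $\mathcal C_0\subseteq\mathcal C$, which is part of the catalogue's description. Before each recommendation the learner may give any number of explanations. We consider two languages:

- A *listed* explanation is a member of $\mathcal C$, such as an opening time.
- A *derived* explanation is any linear inequality valid on $\mathcal X$.

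The reply may be any configuration with $\|\phi(\bar x^t)\|\le1$ that satisfies (1), $\mathcal C_0$ and all explanations given so far. In particular, $x^*$ is always an admissible reply. Throughout,
$$h=2^n(d+1),\qquad \Lambda=m\ln\Big(1+\frac1{m\alpha^2\varepsilon^2}\Big).$$

**What to explain.** Let $x$ maximize $\langle w,\phi(\cdot)\rangle$ over $\mathcal X$. A *certificate* for $(w,x)$ is a set of explanations such that every configuration $x'$ obeying them has $\langle w,\phi(x')\rangle\le\langle w,\phi(x)\rangle$. This inequality is itself a derived certificate of size one.

**Lemma 2.** *There is a listed certificate of size at most $h-1$.*

*Proof.* We use the mixed-integer Helly theorem (Hoffman 1979; Averkov and Weismantel 2012, Theorem 1.1). It states that if finitely many convex sets have no common point in $\mathbb Z^n\times\mathbb R^d$, then some $h$ or fewer of them have none. Apply it to $\mathcal C$ together with $\{x':\langle w,\phi(x')-\phi(x)\rangle>0\}$. The subfamily must contain this last set, because $\mathcal X\neq\varnothing$. Its other members form a certificate. ∎

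The proofs of Theorem 1 and of Proposition 2 of Teso et al. use feasibility only to bound the features and to obtain $\langle w^t,\Delta^t\rangle\le0$. Both results therefore survive if a certificate is explained at every iteration. This costs up to $(h-1)T$ listed explanations.

**When to stop explaining.** With a noiseless user, Algorithm 1 stops much earlier. It centres a Gaussian at a rescaled perceptron iterate and discards the weights that contradict the feedback. It stops once a mixture of the improvements nearly cancels.

> **Algorithm 1.** Input: $\gamma\in(0,1]$. Set $\sigma=\gamma/8$ and $\tau^2=\sigma^2+1/m$.
>
> For $t=1,2,\dots$:
> 1. Let $\nu^t$ be $N\big(\frac\tau8\sum_{j<t}\Delta^j,\ \tau^2I\big)$ conditioned on $\{w:\langle w,\Delta^j\rangle\ge0\text{ for all }j<t\}$. Let $w^t$ be its mean.
> 2. Choose $x^t\in\arg\max_{x\in\mathcal X}\langle w^t,\phi(x)\rangle$ and explain a smallest certificate for $(w^t,x^t)$.
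> 3. Recommend $x^t$ and observe $\Delta^t$.
> 4. If some probability vector $\lambda$ has $\|\sum_{j\le t}\lambda_j\Delta^j\|\le\gamma$, leave the loop.
>
> At every later iteration, recommend $x^j$ with probability $\lambda_j$ and explain nothing.

We count explanations only, and make no claim about running time.

**Theoretical analysis.** The next two results are proved in Appendices A and B.

**Proposition 3.** *Against a noiseless $\alpha$-informative user, Algorithm 1 explains at most $10\,m\ln(1+64/(m\gamma^2))$ nonempty certificates. For every $T$,*
$$\mathbb E\,REG_T\le\frac\gamma\alpha+\frac{258}{\alpha\gamma T}.$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge0$, $8\le m\le d$, $\alpha\in(0,1]$ and $0<\varepsilon\le10^{-5}$. There is a catalogue on which, for every $T$ and every randomized learner giving at most $c\,h\Lambda$ listed explanations, some noiseless $\alpha$-informative user forces $\mathbb E\,REG_T\ge2\varepsilon$. On another catalogue, the same holds for learners giving at most $c\Lambda$ derived explanations. In both cases:*

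*(a) every configuration satisfying $\mathcal C_0$ is within distance $72\alpha\varepsilon$ of $\mathcal X$;*

*(b) if $\alpha\le\frac14$, the user satisfies (1) with $\xi^t=0$ even when $x^*$ is replaced by the best configuration obeying $\mathcal C_0$ and the explanations so far.*

Part (b) covers users who measure their edits against what they believe to be possible. Since $T$ is arbitrary, extra iterations cannot replace explanations. The learner also has every feature from the start, so the difficulty does not come from missing features.

**Theorem 5.** *Let the parameters be as in Theorem 4, and let $T\ge1032/(\alpha\varepsilon)^2$. Consider the least budget of explanations that guarantees $\mathbb E\,REG_T\le\varepsilon$ on every catalogue against every noiseless $\alpha$-informative user. It is $\Theta(h\Lambda)$ for listed explanations and $\Theta(\Lambda)$ for derived explanations.*

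*Proof.* The lower bounds are Theorem 4. For the upper bounds, take $\gamma=\alpha\varepsilon/2$ in Proposition 3, and use Lemma 2 and $\ln(1+256y)\le256\ln(1+y)$. ∎

This gives the cost of keeping the rate of Theorem 1, and shows how far projection can be improved.

**Corollary 6.** *Let $8\le m\le d$ and let the user be noiseless.*

*(a) Fix $C\ge33$ and let $T\ge(10^5C/\alpha)^2$. Guaranteeing $\mathbb E\,REG_T\le C/(\alpha\sqrt T)$ takes $\Theta(hm\ln(1+T/m))$ listed explanations, with constants depending on $C$.*

*(b) In the setting of Theorem 5, suppose all replies are promised to lie within distance $\delta$ of $\mathcal X$. If $\varepsilon\ge2\delta/\alpha$, no explanation is needed. If $\varepsilon\le\delta/(72\alpha)$, the cost is still $\Theta(h\Lambda)$ listed explanations.*

*Proof.* For (a), take $\gamma=16/\sqrt T$ in Proposition 3 and $\varepsilon=C/(\alpha\sqrt T)$ in Theorem 4. For (b), projecting a reply onto $\mathcal X$ lowers its utility by at most $\delta$. Theorem 1 then gives $REG_T\le2/(\alpha\sqrt T)+\delta/\alpha$, which proves the first claim. The second follows from Theorem 4(a) and Theorem 5. ∎

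Thus projection reaches regret of order $\delta/\alpha$ for free. In the worst case, beating it by more than a constant factor costs as much as having no promise at all.

## Hard Instances

**Making the two costs multiply.** In the catalogue of Theorem 4, recommending well requires only one hidden sign. The user avoids revealing it by making small infeasible improvements elsewhere.

The constraints come in bundles of size $\Theta(h)$, one bundle for each string of $L=\Omega(\Lambda)$ bits. The user's weights contain a secret string, which she discloses one bit at a time. She can evade every explained constraint whose string disagrees enough with the disclosed bits. She can also evade up to half a bundle's worth of the others. The learner must therefore assemble $\Omega(h)$ relevant constraints to extract each bit.

The main step is to show that a constraint stays relevant for only $O(1)$ further bits on average. Penalizing all past disagreements equally would do this, but would make the user's edits too long. At $m=\Theta(1/(\alpha\varepsilon)^2)$ it would allow only about $\sqrt m$ bits. We instead weight a disagreement by the reciprocal of its age. These weights are square-summable, which keeps the edits short. They also decay slowly enough that an old constraint is exponentially unlikely to be relevant.

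**A small linear program.** At exponentially small accuracy, a quadratic cost appears already with polynomially many constraints. The proof is in Appendix C.

**Proposition 7.** *For every $k\ge2$ there is a catalogue with $n=0$ and $m=d=4k+1$, given by variable bounds and $k^2$ further constraints on four variables each, with the following property. For every $T$ and every randomized learner giving at most $k^2/8$ listed explanations, some noiseless $1$-informative user forces $\mathbb E\,REG_T\ge3^{-k}/(64k^5)$.*

On this catalogue, vanishing regret requires a budget that covers a constant fraction of all the constraints.

## Conclusion

The guarantees of Coactive Learning and Coactive Critiquing extend to infeasible improvements if the system explains constraints and the user respects them. For noiseless users with known features, we determined the worst-case number of explanations up to constant factors. Restricting the system to the catalogue's own constraints multiplies this number by the Helly number.

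Two questions remain open. We do not know the optimal number for noisy users, where a certificate per iteration suffices. We also do not know whether linear programs of polynomial size can force a quadratic cost at inverse-polynomial accuracy.

## Appendix A: Proof of Proposition 3

We use three published facts.

- Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala 2007).
- A Gaussian with covariance $\tau^2I$, conditioned on a convex set with nonempty interior, has covariance at most $\tau^2I$ (Brascamp and Lieb 1976). Its exponential tilts have the same form, so its log moment generating function has Hessian at most $\tau^2I$. Hence $\mathbb E\,e^{\langle a,w-\mathbb Ew\rangle}\le e^{\tau^2\|a\|^2/2}$.
- Under a centred Gaussian, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák 1967).

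Put $g^j=\langle w^*,\Delta^j\rangle\ge0$, $\beta=1/(8\tau)$ and $\rho=1/(m\sigma^2)=64/(m\gamma^2)$. The certificates ensure $\langle w^j,\Delta^j\rangle\le0$, and $\|\Delta^j\|\le2$.

Fix an iteration $t$ at which the loop is not left. The point of least norm in $\operatorname{conv}\{\Delta^1,\dots,\Delta^t\}$ has norm above $\gamma$. Normalizing it gives a unit vector $w^\circ$ with $\langle w^\circ,\Delta^j\rangle>\gamma$ for all $j\le t$. In particular, these $\Delta^j$ are nonzero and $\nu^{t+1}$ is well defined.

Let $\mu=N(0,\tau^2I)$ and $W_i=\{w:\langle w,\Delta^j\rangle\ge0\text{ for all }j\le i\}$. Define
$$Z_i=\int_{W_i}\exp\Big(\beta\sum_{j\le i}\langle w-w^j,\Delta^j\rangle\Big)\,d\mu(w),\qquad Z_0=1 .$$

**(i) Upper bound on $Z_t$.** Normalizing the measure that defines $Z_{i-1}$ gives $\nu^i$. By Cauchy–Schwarz and the first two facts, for $i\le t$,
$$\frac{Z_i}{Z_{i-1}}=\mathbb E_{\nu^i}\Big[\mathbf 1\{\langle w,\Delta^i\rangle\ge0\}\,e^{\beta\langle w-w^i,\Delta^i\rangle}\Big]\le\sqrt{1-1/e}\;e^{4\beta^2\tau^2}<0.85 .$$
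So $Z_t\le0.85^t$.

**(ii) Lower bound on $Z_t$.** Let $\hat w=(w^\circ+w^*)/2$. Then $\|\hat w\|\le1$ and $\langle\hat w,\Delta^j\rangle\ge(\gamma+g^j)/2$. The symmetric set
$$S=\{z:|\langle z,\Delta^j\rangle|\le\gamma/2\text{ for all }j\le t\}$$
therefore satisfies $\hat w+S\subseteq W_t$.

Restrict the integral to $\hat w+S$ and substitute $w=\hat w+z$. By symmetry, the exponential of the terms linear in $z$ has $\mu$-average at least one on $S$. Hence
$$Z_t\ge\exp\Big(\frac\beta2\sum_{j\le t}g^j-\frac1{2\tau^2}\Big)\,\mu(S).$$

The density of $\mu$ is at least $(\sigma/\tau)^m=(1+\rho)^{-m/2}$ times that of $N(0,\sigma^2I)$. Under the latter, $\langle z,\Delta^j\rangle$ has standard deviation at most $\gamma/4$, so each slab has probability above $0.95$. The third fact gives $\mu(S)\ge(1+\rho)^{-m/2}\,0.95^t$. Also, $1/\tau^2=m\rho/(1+\rho)\le m\ln(1+\rho)$. Comparing with (i),
$$\frac t{10}+\frac1{16\tau}\sum_{j\le t}g^j\le m\ln(1+\rho). \tag{2}$$

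**(iii) Explanations and regret.** By (2), the loop runs at most $1+10m\ln(1+\rho)$ times. The first certificate is empty, since $w^1=0$. This proves the first claim.

Using $\tau\le\sigma+m^{-1/2}$ and $\ln(1+\rho)\le\min\{\rho,\sqrt\rho\}$, we get
$$\tau m\ln(1+\rho)\le\sigma m\rho+\sqrt{m\rho}=16/\gamma .$$
By (2), the gains $g^j$ before the last pass through the loop sum to at most $256/\gamma$. The last gain is at most $2\le2/\gamma$. By (1), the total regret inside the loop is at most $258/(\alpha\gamma)$. Each later iteration has expected regret at most
$$\frac1\alpha\sum_j\lambda_jg^j=\frac1\alpha\Big\langle w^*,\sum_j\lambda_j\Delta^j\Big\rangle\le\frac\gamma\alpha .\qquad∎$$

## Appendix B: Proof of Theorem 4

**(i) Parameters.** Put $\kappa=8\varepsilon$, $\theta=4\alpha\kappa=32\alpha\varepsilon$ and $A=1/(60\theta)>36$. Let
$$p=\min\{\lfloor m/4\rfloor,\lfloor(A/36)^2\rfloor\},\qquad b=\lfloor\log_{36}(A/\sqrt p)\rfloor,\qquad L=pb .$$
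Then $p,b\ge1$ and $\sqrt p\,36^b\le A$.

We have $L=\Omega(\Lambda)$. If $p=\lfloor(A/36)^2\rfloor$, this follows from $\Lambda\le(\alpha\varepsilon)^{-2}=1920^2A^2$. Otherwise $p\ge m/8$ and $36^{b+1}>A/\sqrt m$. Then $1/(m\alpha^2\varepsilon^2)<1920^2\cdot36^{2b+2}$, so $\Lambda=O(mb)$.

Finally, let $k=2\lfloor d/8\rfloor$ and $H=2^nk\ge h/8$. Note that $2p+2\le m$ and $2p+2+k\le d$.

**(ii) Penalties.** Split each $q\in\{0,1\}^L$ into blocks $q^1,\dots,q^p$ of $b$ bits. For a bit string $\pi$, let
$$[\pi]=\tfrac54\textstyle\sum_i\pi_i6^{-i}\in[0,\tfrac14].$$
Suppose $\pi$ has length $r\le b$. If a block begins with $\pi$, its value is within $6^{-r}/4$ of $[\pi]$. Otherwise, if the first disagreement is at position $i\le r$, the values differ by at least $\frac54 6^{-i}-\frac14 6^{-i}\ge6^{-r}$.

Fix a secret $s\in\{0,1\}^L$. A *level* is an integer $\ell=ib+r$ with $0\le i<p$ and $0\le r<b$. Let $\pi$ be the first $r$ bits of $s^{i+1}$, and define
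$$P_\ell(q)=36^r\big([q^{i+1}]-[\pi]\big)^2+\sum_{j=1}^i\frac{36^b}{i+1-j}\big([q^j]-[s^j]\big)^2 .$$
This function depends only on the first $\ell$ bits of $s$. It is nonnegative, and $P_\ell(s)\le\frac1{16}$.

Call $q$ *near* at level $\ell$ if $P_\ell(q)<\frac14$. A near string has two properties:

- (N1) The blocks $q^{i+1}$ and $s^{i+1}$ share their first $r$ bits. Otherwise the first term would be at least $1$.
- (N2) For each $1\le g\le i$, the strings $q$ and $s$ differ in fewer than $g/4$ of the blocks $i-g+1,\dots,i$. Each differing block among these contributes at least $1/g$.

**Claim.** *Fix $q$, a level $\ell_0$ and the first $\ell_0$ bits of $s$, and let the other bits be uniform. The expected number of levels $\ell\ge\ell_0$ at which $q$ is near is at most $20$.*

To see this, write $\ell_0=i_0b+r_0$ and $\ell=ib+r$. If $i=i_0$, then (N1) has probability at most $2^{-(r-r_0)}$.

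If $i>i_0$, put $g=i-i_0-1$. The blocks $i_0+2,\dots,i+1$ of $s$ are independent and uniform. Each of the first $g$ differs from the corresponding block of $q$ with probability at least $\frac12$. By Hoeffding's inequality, (N1) and (N2) hold together with probability at most $2^{-r}e^{-g/8}$.

Summing over levels gives at most $2+2\sum_{g\ge0}e^{-g/8}<20$, which proves the claim.

**(iii) Linearization.** Define
$$\psi(q)=\tfrac12\Big(1,\ \big([q^j]/\sqrt p\big)_{j\le p},\ \big([q^j]^2/\sqrt p\big)_{j\le p}\Big)\in\mathbb R^{2p+1},$$
so that $\|\psi(q)\|^2<\frac13$. Write $P_\ell(q)=\sum_{j\le p}\omega_j([q^j]-c_j)^2$, where $c_j\in[0,\frac14]$ and $\omega_j\ge0$. Then
$$\|\omega\|^2\le36^{2b}\Big(1+\sum_{j\ge1}j^{-2}\Big)\le2.65\cdot36^{2b}.$$
We have $P_\ell(q)=\langle\psi(q),f_\ell\rangle$ for
$$f_\ell=2\Big(\textstyle\sum_j\omega_jc_j^2,\ (-2\sqrt p\,\omega_jc_j)_j,\ (\sqrt p\,\omega_j)_j\Big).$$
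Since $\|f_\ell\|^2\le4p\|\omega\|^2(\frac1{256}+\frac14+1)$, we get $\|f_\ell\|\le3.65A$.

Let $e_1$ be the first unit vector, and put $v'_\ell=-8\theta f_\ell$ and $v_\ell=v'_\ell+2\theta e_1$. Both vectors have norm at most $30\theta A=\frac12$. For every $q$ we have $\langle\psi(q),v'_\ell\rangle\le0$ and $\langle\psi(q),v_\ell\rangle=\theta(1-8P_\ell(q))$. Therefore
$$\langle\psi(q),v_\ell\rangle\ \begin{cases}\le\theta&\text{for all }q,\\ \le-\theta&\text{if }q\text{ is not near at level }\ell,\\ \ge\theta/2&\text{if }q=s.\end{cases} \tag{3}$$

Let $V$ be the convex hull of $0$ and all the vectors $v_\ell$ and $v'_\ell$, over all levels and all secrets. This polytope does not depend on $s$.

**(iv) The catalogue.** The integer variables are $y\in\mathbb Z^n$. The real variables are, in order, $v\in\mathbb R^{2p+1}$, $a\in\mathbb R$, $z\in\mathbb R^k$, and padding. The known constraints $\mathcal C_0$ set the padding to zero and require
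$$v\in V,\qquad|a|\le\tfrac12,\qquad y\in[0,1]^n,\qquad\textstyle\sum_jz_j=0,\qquad|z_j|\le\theta/\sqrt k .$$
They imply $\|\phi(x)\|^2\le\frac14+\frac14+\theta^2\le1$.

For each $q\in\{0,1\}^L$, $o\in\{0,1\}^n$ and $j\le k$, add the constraint
$$\langle\psi(q),v\rangle+\sqrt k\,z_j\le2\theta\,D(y,o), \tag{4}$$
where $D(y,o)=\sum_{i:o_i=0}y_i+\sum_{i:o_i=1}(1-y_i)$ is the Hamming distance. We call this constraint near when $q$ is near.

On $\mathcal X$, choosing $o=y$ and $j$ with $z_j\ge0$ shows that $\langle\psi(q),v\rangle\le0$ for all $q$. Conversely, a configuration satisfying $\mathcal C_0$, these inequalities and $z=0$ is feasible.

Now take any configuration satisfying $\mathcal C_0$. Write $v$ as a convex combination of the generators of $V$, replace each $v_\ell$ by $v'_\ell$, and set $z=0$. The result is feasible and has moved by at most $\sqrt5\,\theta<72\alpha\varepsilon$. This proves (a).

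For a sign $\zeta\in\{\pm1\}$, let
$$u^*(x)=\langle\psi(s),v\rangle+\kappa\zeta a .$$
Then $\|w^*\|\le1$ and $u^*(x^*)=\kappa/2$. The regret of $x\in\mathcal X$ is
$$R(x)+\kappa\big(\tfrac12-\zeta a\big),\qquad\text{where }R(x)=-\langle\psi(s),v\rangle\ge0. \tag{5}$$

**(v) The user.** She keeps a counter $\ell$, initially $0$. Before each reply, she increases $\ell$ for as long as $\ell<L$ and more than $H/2$ of the explained constraints (4) are near at level $\ell$.

If $\ell$ reaches $L$, she *gives in*. From then on she returns a best configuration obeying $\mathcal C_0$ and the explanations. Such a reply satisfies both (1) and (b).

Otherwise, at most $H/2=2^nk/2$ explained constraints are near. So some $o^*\in\{0,1\}^n$ occurs in at most $k/2$ of them. Let $J$ be a set of exactly $k/2$ indices that contains the indices $j$ of the near explained constraints with $o=o^*$. Take the lexicographically first such pair $(o^*,J)$. She leaves $a$ as in the recommendation and replies with
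$$v=v_\ell,\qquad y=o^*,\qquad \sqrt k\,z_j=\begin{cases}-\theta&j\in J,\\ +\theta&j\notin J.\end{cases}$$

This reply satisfies $\mathcal C_0$. By (3), it also satisfies each explained constraint $(q,o,j)$:

- If $q$ is not near, the left side of (4) is at most $-\theta+\theta=0$.
- If $o\ne o^*$, the left side is at most $2\theta$ and the right side is at least $2\theta$.
- If $q$ is near and $o=o^*$, then $j\in J$ and the left side is at most $\theta-\theta=0$.

By (3), her gain is at least $R(x^t)+\theta/2=R(x^t)+2\alpha\kappa$. By (5), the regret is at most $R(x^t)+\kappa$. So she is noiseless and $\alpha$-informative.

Every configuration satisfying $\mathcal C_0$ has utility at most $\theta+\kappa/2$. The regret relative to any such configuration is thus at most $R(x^t)+\theta+\kappa$. For $\alpha\le\frac14$ we have $\alpha(\theta+\kappa)\le\theta/2$, which proves (b).

**(vi) Counting explanations.** Draw $s$ and $\zeta$ uniformly and independently. Fix the learner's random choices, and suppose it gives at most $K$ explanations. Explaining members of $\mathcal C_0$ has no effect, so we ignore them.

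Suppose the $e$-th explanation has string $q_e$ and is given while the counter is $\ell_e<L$. Let $N_e$ be the number of levels $\ell\ge\ell_e$ at which $q_e$ is near. If there is no such explanation, put $N_e=0$.

Every secret with the same first $\ell_e$ bits produces the same run up to this explanation. Conditionally on that run, the remaining bits are therefore uniform. The Claim gives $\mathbb EN_e\le20$.

If the user gives in, then at each of the $L$ levels more than $H/2$ constraints, all explained at that level or earlier, were near. Hence $\sum_eN_e>HL/2$. By Markov's inequality,
$$\Pr[\text{she gives in}]\le\frac{40K}{HL}\le\frac12\qquad\text{if }K\le HL/80 .$$

The event $G$ that she never gives in is determined by $s$. On $G$, the recommendations do not depend on $\zeta$. By (5), each iteration has expected regret at least $\Pr[G]\,\kappa/2\ge2\varepsilon$. Averaging over the learner's random choices, some pair $(s,\zeta)$ gives $\mathbb E\,REG_T\ge2\varepsilon$. Since $HL=\Omega(h\Lambda)$, this proves the listed bound.

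**(vii) Derived explanations.** Add $y=0$ and $z=0$ to $\mathcal C_0$. Now $\mathcal X$ is the polytope defined by $\mathcal C_0$ and the inequalities $\langle\psi(q),v\rangle\le0$. Property (a) and formula (5) are unchanged.

By Farkas' lemma, each valid inequality follows either from $\mathcal C_0$ alone, or from $\mathcal C_0$ together with
$$\mathbb E_{q\sim Q}\langle\psi(q),v\rangle\le0 \tag{6}$$
for some distribution $Q$. Fix such a $Q$ for each inequality of the second kind.

The user now increases $\ell$ for as long as $\ell<L$ and $v_\ell$ violates (6) for some explanation given so far. She gives in at $\ell=L$. Otherwise she replies with $v=v_\ell$, $y=0$, $z=0$ and $a$ unchanged. Her gain is as in (v), so (1) and (b) hold.

By (3), a violation of (6) at level $\ell$ requires $Q$ to give probability above $\frac12$ to the near strings. By the Claim and the conditioning in (vi), each explanation is violated at no more than $40$ levels in expectation, counting from the level at which it is given. Giving in requires a violation at all $L$ levels, so it has probability at most $40K/L$. For $K\le L/80$ we conclude as in (vi). ∎

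## Appendix C: Proof of Proposition 7

**(i) The catalogue.** The variables are $a\in\mathbb R$, $z\in\mathbb R^k$ and $v_1,\dots,v_k\in\mathbb R^3$. The known constraints bound $|a|$ by $\frac12$ and the absolute value of every other coordinate by $1/(4k)$. They imply $\|\phi(x)\|\le1$. The remaining constraints are
$$c_{g,j}(x):=z_j+\langle(1,j,j^2),v_g\rangle\le0\qquad(1\le g,j\le k).$$
Put $\theta=1/(4k^3)$ and $\kappa=3^{-k}/(16k^5)$. Draw $s\in\{1,\dots,k\}^k$ and $\zeta\in\{\pm1\}$ uniformly and independently, and let
$$u^*(x)=U(x)+\kappa\zeta a,\qquad U(x)=\frac1{2k^2}\sum_{g=1}^k3^{-g}c_{g,s_g}(x).$$
Each $c_{g,j}$ has a coefficient vector of norm at most $2k^2$, so $\|w^*\|\le1$. On $\mathcal X$ we have $U\le0$, with equality when $z$ and all $v_g$ vanish. The regret of $x$ is therefore $-U(x)+\kappa(\frac12-\zeta a)$.

**(ii) The user.** Call group $g$ *solved* once $c_{g,s_g}$ has been explained. If all groups are solved, she gives in and returns $x^*$.

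Otherwise, let $g$ be the first unsolved group. She keeps $a$ unchanged. She sets $z_j=-\theta$ if $c_{g,j}$ has been explained, and $z_j=0$ if not. She then chooses the $v_i$ as follows.

- She sets $v_g=(\theta,0,0)$. The explained constraints of group $g$ take the value $0$, and $c_{g,s_g}=\theta$.
- For $i>g$ she sets $v_i=0$. Then $c_{i,j}\in\{-\theta,0\}$.
- For $i<g$ she sets $v_i=(-z_{s_i}-\theta s_i^2,\ 2\theta s_i,\ -\theta)$. Then $c_{i,j}=z_j-z_{s_i}-\theta(j-s_i)^2\le0$, with equality at $j=s_i$.

All these coordinates have absolute value at most $\theta k^2=1/(4k)$, and all explained constraints hold. Moreover,
$$U(\bar x^t)\ge\frac\theta{2k^2}\Big(3^{-g}-\sum_{i>g}3^{-i}\Big)\ge\frac{\theta\,3^{-k}}{4k^2}=\kappa .$$
Her gain is at least $\kappa-U(x^t)$, which is at least the regret. So she is noiseless and $1$-informative.

**(iii) Counting explanations.** Fix the learner's random choices. Until group $g$ is solved, the run coincides with the run in which the user always treats $g$ as unsolved. That run does not depend on $s_g$. So group $g$ is solved within its first $k/4$ explanations with probability at most $\frac14$.

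If $k^2/8$ explanations solve every group, then more than $k/2$ groups are solved this early. By Markov's inequality, this has probability at most $\frac12$. On the complementary event, which is determined by $s$, the recommendations do not depend on $\zeta$. Each iteration thus has expected regret at least $\kappa/4=3^{-k}/(64k^5)$. Averaging as in Appendix B gives the required user. ∎
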